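# Twin support vector machines with the nearest-hyperplane rule can be tuned to universal consistency for two classes, but not for three

Claude

*Autonomous unpublished manuscript*

**Abstract** A twin support vector machine (TWSVM) fits one hyperplane to each class and assigns a new point to the nearest one. The distances involve the norms of the weight vectors, so the calibration theory of surrogate losses does not apply to this rule. We prove that, with two classes, TWSVMs whose hyperparameters are selected by validation are strongly universally consistent. The theorem covers the twin bounded SVM with the Gaussian kernel, as well as its least squares, absolute loss and pinball variants. No calibration condition is imposed on the losses. We also establish two limits that hold even for an oracle choice of hyperparameters. For least squares TWSVMs, the search must include arbitrarily wide kernels, and narrow kernels cannot replace them. With three or more classes, the one-versus-rest TWSVM in feature space cannot be tuned to consistency at all. Voting among tuned pairwise TWSVMs restores consistency.

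**Keywords** Twin support vector machine · Nearest-hyperplane rule · Universal consistency · Validation · Multi-class classification

## 1 Introduction

A learning algorithm is *universally consistent* if its error probability tends to the smallest possible value, whatever distribution generates the data. For kernel classifiers this is usually derived from a property of the loss function. For example, Steinwart [16] proved it for support vector machines with admissible losses. Bartlett et al. [1] characterized the calibrated margin losses, and Scott [12] treated unequal class weights. Zhang [22] and Tewari and Bartlett [18] studied several classes. In these works the prediction at a point depends only on the fitted values there, so the loss can be examined one point at a time.

TWSVMs predict differently. Following Mangasarian and Wild [9], Jayadeva et al. [5] fitted a hyperplane close to each class and away from the other, and classified by the nearer hyperplane. Shao et al. [14] added a regularization term, obtaining the twin bounded SVM (TBSVM). Kumar and Gopal [7] used squared losses, Yan et al. [21] used absolute losses, and Tian et al. [19] posed the problems in feature space. Further variants, including multi-class ones, are surveyed in [8, 17]. If $f_j$ is the fitted function and $w_j$ its weight vector, the standard rule compares the numbers $|f_j(x)|/\|w_j\|$.

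Xu et al. [20] raised the question of universal consistency for this family and proposed a framework of loss pairs, which we follow. Their results concern the sign of $|f_2|-|f_1|$, without the norms, and assume admissible losses. The actual twin losses are not admissible: in their notation, the conditional minimizers of $L_1$ are never positive. Admissibility is also insufficient for their Theorem 3, since using the hinge loss in both problems allows $f_1=f_2$. Other authors have noticed that training ignores the comparison made at prediction time, and have changed the training problem [11, 13]. We know of no published consistency theorem for the nearest-hyperplane rule.

The difficulty is that $\|w_1\|/\|w_2\|$ depends on the whole distribution and displaces the decision threshold. Validation helps only if some hyperparameters undo this displacement, and the normalization works against that. For instance, when the trade-off parameter of TBSVM is small, the fitted function is proportional to it, so the hyperplane does not move as it varies.

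In this study, we obtain three results.

1. With two classes, suitable hyperparameters exist whenever the Bayes classifier is not constant (Theorem 1). Validation therefore gives strong universal consistency (Theorem 2).
2. For least squares TWSVMs, a search over Gaussian kernels of bounded width is inconsistent, however it is conducted (Theorem 3).
3. With three or more classes, one distribution on two points defeats every choice of hyperparameters and kernel width for the feature-space formulation (Theorem 4).

Several ingredients are known: approximation with universal kernels [16], the effect of class weights on thresholds [12], and the analysis of hold-out selection [3]. Wide Gaussian kernels were studied for SVMs by Keerthi and Lin [6]. Theorem 4 resembles the masking of a class in linear regression on indicators [4, Sect. 4.2], but here the normalization causes the masking, and a universal kernel does not remove it. The main new argument is the matching of norms in Theorem 1.

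Section 2 fixes the losses and kernels, and Sect. 3 describes the algorithms. Section 4 gives the definitions and the plan of the argument. Section 5 states the results, and Sect. 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

The input space $X$ is a compact metric space or $\mathbb R^d$, and the labels are $1,\dots,J$. For a distribution $P$ of $(x,y)$, let $P_X$ be the marginal and $\eta_j(x)=P(y=j\mid x)$.

**Definition 1** Convex functions $\ell,h:\mathbb R\to[0,\infty)$ form a *twin pair* if
$$\ell(0)=0,\quad \ell(t)>0\ \ (t\ne0),\qquad h(1)=0,\quad h(t)>0\ \ (t<1).$$

The loss $\ell$ draws a hyperplane towards its own class, and $h$ pushes the other classes away. We orient every hyperplane so that they are pushed towards the value $+1$. This does not affect distances.

A continuous positive semi-definite kernel is *universal* if its reproducing kernel Hilbert space is a dense subspace of $C_0(X)$. For compact $X$, this means $C(X)$.

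**Definition 2** A family $(k_\gamma)$ of universal kernels, with a positive parameter $\gamma$, is *flattening* if $k_\gamma(x,x)\le1$ and $k_\gamma(x,x')\to1$ for all $x,x'$ as $\gamma\to0$.

The Gaussian kernels $\exp(-\gamma\|x-x'\|^2)$ are universal on $\mathbb R^d$ [15] and form such a family. On compact $X$, any universal $k$ with $k(x,x)\le1$ gives the family $1-\gamma+\gamma k$, $0<\gamma\le1$. We write $H$ for the space of $k_\gamma$ and $\Phi(x)=k_\gamma(\cdot,x)$.

## 3 A general framework for the nearest-hyperplane rule

Fix a twin pair and a flattening family. Put $L_j(y,t,\lambda)=\ell(t)$ if $y=j$, and $L_j(y,t,\lambda)=\lambda h(t)$ otherwise. From an i.i.d. sample $S=((x_i,y_i))_{i\le n}$, the function $f_j=w_j+b_j$ is obtained in one of two ways. The *feature-space formulation* is
$$\min_{w\in H,\ b\in\mathbb R}\ \frac1n\sum_{i=1}^n L_j\big(y_i,w(x_i)+b,\lambda_j\big)+c_j\big(\|w\|_H^2+b^2\big).\tag{1}$$
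The *coefficient formulation* puts $w=\sum_i u_i\Phi(x_i)$ and solves
$$\min_{u\in\mathbb R^n,\ b\in\mathbb R}\ \frac1n\sum_{i=1}^n L_j\big(y_i,w(x_i)+b,\lambda_j\big)+c_jn\big(\|u\|^2+b^2\big).\tag{2}$$
Here $\lambda_j,c_j>0$, and the factor $n$ in (2) only fixes the scale of $c_j$. Both problems have unique solutions.

The predicted label minimizes
$$d_j(x)=|f_j(x)|/\|w_j\|_H.\tag{3}$$
Ties go to the smallest label, and $d_j=\infty$ if $w_j=0$.

For $J=2$, write $\theta=(\gamma,\lambda_1,c_1,\lambda_2,c_2)$ and
$$D_{\theta,S}=\|w_1\|_H|f_2|-\|w_2\|_H|f_1|.\tag{4}$$
The rule predicts 1 where $D_{\theta,S}>0$ and 2 where $D_{\theta,S}<0$.

**Example 1** (TBSVM) Take $\ell(t)=t^2/2$ and $h(t)=(1-t)_+$. Then (2) is the nonlinear TBSVM [14], with regularization constant $2c_jn^2$ on its original scale. The denominator in (3) is $\sqrt{u^TKu}$, where $K$ is the Gram matrix. Problem (1) is the formulation of [19].

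**Example 2** (Least squares TWSVM) Take $\ell(t)=t^2$ and $h(t)=(1-t)^2$.

**Example 3** (Robust variants) The absolute and Huber losses can serve as $\ell$. The absolute loss $|1-t|$, the squared hinge loss and the pinball losses can serve as $h$.

## 4 Universal consistency of tuned TWSVMs

### 4.1 Definitions

**Definition 3** (*Risk and consistency*) The risk of a classifier $g$ is $R_P(g)=P(g(x)\ne y)$. Its infimum over measurable classifiers is the Bayes risk $R_P$. A sequence of learned classifiers $g_m$ is *universally consistent* if $R_P(g_m)\to R_P$ in probability for every $P$. It is *strongly* universally consistent if the convergence is almost sure.

**Definition 4** (*Population problem*) For formulation (1), let $E=H\times\mathbb R$, with elements $z=(w_z,b_z)$. For formulation (2), let $E=L^2(P_X)$, with $w_z=\int z\Phi\,dP_X$ and $b_z=0$. Put $f_z=w_z+b_z$. The $j$th population hyperplane is given by the unique minimizer over $z\in E$ of
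$$\mathbb E\,L_j(y,f_z(x),\lambda_j)+c_j\|z\|_E^2.\tag{5}$$
For $J=2$, inserting these hyperplanes in (4) defines $D_{\theta,P}$.

**Definition 5** (*Rich grid*) A countable set of parameters $\theta$ is *rich* if there are arbitrarily small $\gamma$ for which it contains a dense set of quadruples $(\lambda_1,c_1,\lambda_2,c_2)\in(0,\infty)^4$.

The usual logarithmic grids have a rich union if their range grows and their mesh shrinks.

### 4.2 Assertion

Consistency for two classes is established in four steps.

**Step 1:** For small $c_j$, each $|f_j|$ approximately separates the two Bayes regions at some level $\tau_j>0$. Rule (3) uses these levels when $\|w_1\|/\tau_1=\|w_2\|/\tau_2$.

**Step 2:** If $\{\eta_1=0\}$ has positive mass, the first ratio can be made arbitrarily large without losing the separation.

**Step 3:** If $\{\eta_2=1\}$ has mass zero and the kernel is wide, the second ratio can be made smaller than the first without losing the separation.

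**Step 4:** The sets in Steps 2 and 3 coincide, so one of the two moves is always available. By symmetry and continuity the ratios can be matched. Validation then does asymptotically as well as the matching parameters.

## 5 Theoretical results

For $0<s<\infty$, let $T(s)$ be the set of minimizers of $\ell+sh$. Put $T(0)=\{0\}$ and $T(\infty)=\{t:h(t)=0\}\subset[1,\infty)$.

**Lemma 1** *For $0<s<\infty$, $T(s)$ is a nonempty compact subinterval of $[0,1]$. If $s<s'$, then $\max T(s)\le\min T(s')$. The set*
$$\mathcal C=\{(s,\tau):0<s<\infty,\ \tau\in T(s),\ \tau>0\}$$
*is a continuous curve. On it, $\tau$ takes every value in $(0,1)$ and tends to 1 as $s\to\infty$. There is $(s_0,\tau_0)\in\mathcal C$ with $\tau_0<1$ such that $\tau_0\notin T(s)$ for all $s\ne s_0$.*

Lemma 1 supplies the levels in Step 1. The next theorem carries out the matching.

**Theorem 1** *Let $J=2$ and $0<\alpha<1$, and use either formulation. Suppose that $A_1=\{\eta_1>\alpha\}$ and $A_2=\{\eta_1<\alpha\}$ both have positive mass. For every $\varepsilon>0$ and every sufficiently small $\gamma$, there is a nonempty open set of quadruples $(\lambda_1,c_1,\lambda_2,c_2)$ on which*
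$$P_X\big(A_1\cap\{D_{\theta,P}\le0\}\big)+P_X\big(A_2\cap\{D_{\theta,P}\ge0\}\big)<\varepsilon.$$

Thus the hyperparameters approximate every nontrivial threshold rule for $\eta_1$, including the Bayes rules for unequal costs. The parameters obtained do not depend on the sample size.

### 5.1 Universal consistency based on validation

**Lemma 2** *For each $\theta$ and $\delta>0$ there is $C$, independent of $P$ and $n$, such that*
$$\Pr\{\|D_{\theta,S}-D_{\theta,P}\|_\infty>\delta\}\le Ce^{-n/C}.$$

We always include the two constant classifiers among the candidates and score them by their validation error. Some such provision is needed: if $P_X$ is a point mass, two nonzero fitted functions give equal distances, whatever the labels are. Put $\tilde y=1$ for class 1 and $\tilde y=-1$ for class 2.

**Theorem 2** *Let $J=2$. For every twin pair, every flattening family and either formulation, the following procedures on $m$ observations are strongly universally consistent.*

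*(a) Let $G_1\subset G_2\subset\cdots$ be finite grids with rich union and $\log|G_m|=o(m)$. Train on the first $\lceil m/2\rceil$ observations for each $\theta\in G_m$. Return the candidate with the fewest errors on the remaining observations.*

*(b) Fix $V\ge2$ and an enumeration of a rich grid. Let the integers $r_m$ tend to infinity sufficiently slowly; the required speed does not depend on $P$. Score the first $r_m$ parameters by the $V$-fold cross-validation frequency of the event $\tilde yD_{\theta,S}(x)\le1/r_m$. Select the best candidate and retrain it on all observations.*

In particular, TBSVM with Gaussian kernels, its own decision rule and hold-out selection attains the Bayes risk for every distribution on $\mathbb R^d\times\{1,2\}$. The vanishing margin in (b) prevents retraining from reversing near ties.

### 5.2 Necessity of wide kernels

For SVMs, one fixed Gaussian kernel suffices for universal consistency [16]. For the nearest-hyperplane rule, that kernel and all narrower ones together can be insufficient.

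**Theorem 3** *Let $J=2$, $d\ge2$ and $\gamma_0>0$. Use Gaussian kernels on $\mathbb R^d$, the losses of Example 2 and either formulation. There are a distribution $P$ and $\Delta>0$ such that, almost surely for all large $n$, rule (3) has risk at least $R_P+\Delta$ simultaneously for all $\gamma\ge\gamma_0$ and all $\lambda_1,c_1,\lambda_2,c_2>0$. The constant classifiers obey the same bound.*

Hence the requirement of arbitrarily small $\gamma$ in Definition 5 cannot be dropped.

### 5.3 More than two classes

Step 4 used the identity $\{\eta_1=0\}=\{\eta_2=1\}$, which is special to two classes. The conclusion is special to two classes as well.

**Theorem 4** *Let $J\ge3$, let $\ell$ be differentiable at 0, and use formulation (1). Let $P_X$ be uniform on two points $a,a'$, with*
$$(\eta_1,\eta_2,\eta_3)(a)=(0.55,\ 0,\ 0.45),\qquad(\eta_1,\eta_2,\eta_3)(a')=(0.3,\ 0.3,\ 0.4).$$
*Almost surely for all large $n$, rule (3) has risk at least $R_P+1/20$. This holds simultaneously for all $\lambda_j,c_j>0$ and all positive semi-definite kernels $k$, common to the classes, with $k(a,a)=k(a',a')\le1$. The constant classifiers obey the same bound.*

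The kernel and all $2J$ parameters may therefore depend on the sample and on $P$. For the Gaussian feature-space TWSVM with squared proximal loss, Theorems 2 and 4 show that tuning can give universal consistency if and only if $J=2$. A consistent multi-class method is obtained by treating the classes in pairs.

**Corollary 1** *For any $J$, apply either procedure of Theorem 2 separately to each pair of classes, and predict a class with the most pairwise wins. This classifier is strongly universally consistent.*

## 6 Conclusion

We have proved that validation makes the nearest-hyperplane rule strongly universally consistent for two classes, for every twin pair of convex losses. Arbitrarily wide kernels are needed in general. With three or more classes, the one-versus-rest feature-space rule cannot be repaired by tuning, whereas pairwise voting is consistent.

We have not obtained rates of convergence. Nonconvex losses and proximal losses with an insensitive zone are not covered. It also remains open whether a bound like that of Theorem 4 holds for formulation (2).

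## Appendix: Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

By convexity, $\ell$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Likewise, $h$ is strictly decreasing on $(-\infty,1]$ and nondecreasing afterwards. This gives the first claim.

Let $0<s<s'<\infty$, $t\in T(s)$ and $t'\in T(s')$. Adding the two optimality inequalities gives $(s'-s)(h(t')-h(t))\le0$, so $t\le t'$. The cases $s=0$ and $s'=\infty$ are immediate.

The graph of $T$ over $(0,\infty)$ is closed and has interval values. It is therefore the graph of a nondecreasing function with its jumps filled in, which is a continuous curve. For $t\in T(s)$, comparison with 0 and 1 gives $\ell(t)\le sh(0)$ and $h(t)\le\ell(1)/s$. So the height of the curve tends to 0 and 1 at its two ends, and the claims about $\mathcal C$ follow.

Finally, choose $\tau_0\in(0,1)$ where both losses are differentiable. Then $\tau_0\in T(s)$ exactly when $s=s_0:=-\ell'(\tau_0)/h'(\tau_0)$. ∎

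### A.2 Proof of Theorem 1

Let $p=\min_jP_X(A_j)$. We may assume $\varepsilon<p/2$, and it suffices to prove the bound with $2\varepsilon$.

*Properties of the population problem.* Put $N(z)=\|w_z\|_H$ and $\rho_\gamma(x,x')=\|\Phi(x)-\Phi(x')\|_H$. Both formulations have the following properties.

(P1) We have $N(z)\le\|z\|_E$, $\|f_z\|_\infty\le2\|z\|_E$ and
$$|f_z(x)-f_z(x')|\le N(z)\rho_\gamma(x,x').$$
Moreover $\rho_\gamma\le2$, and $\rho_\gamma\to0$ pointwise as $\gamma\to0$.

(P2) For fixed $\gamma$, every measurable function with values in $[0,1]$ is a limit in probability of functions $f_z$ with a common essential bound.

For (1), approximate first by compactly supported continuous functions and then use universality. For (2), the map $z\mapsto w_z$ is the adjoint of the natural map $H\to L^2(P_X)$. Its range is thus dense in the orthogonal complement of the functions in $H$ that vanish almost everywhere. Every element of $H$ is therefore, almost everywhere, a uniform limit of functions $f_z$.

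(P3) There are unit vectors $z_\gamma\in E$ with $|f_{z_\gamma}|\le1$ and $f_{z_\gamma}\to1$ pointwise as $\gamma\to0$. Take $(0,1)$ for (1) and the constant function 1 for (2).

(P4) The minimizer of (5) satisfies $c_j\|z\|_E^2\le\lambda_jh(0)$ and is continuous in $(\lambda_j,c_j)$.

The bound follows by comparison with $z=0$. For continuity, note that the objectives converge uniformly on bounded sets when the parameters converge. Also, an objective $F$ with minimizer $z$ satisfies
$$F(z')\ge F(z)+c_j\|z'-z\|_E^2.\tag{6}$$

*Notation.* Put $j'=3-j$, $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$. Parametrize $\lambda_j=s\alpha_j/(1-\alpha_j)$. Let $\mathcal R_{j,s}(f)=\mathbb E L_j(y,f(x),\lambda_j)$, and let $f_{j,s,c}$ and $N_{j,s,c}$ be the function and weight norm given by (5) with $c_j=c$.

The conditional risk at $x$ is minimized on $T(s\,o_j(x))$, where
$$o_j=\frac{\alpha_j(1-\eta_j)}{(1-\alpha_j)\eta_j}\in[0,\infty].$$
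We have $o_j<1$ on $A_j$ and $o_j>1$ on $A_{j'}$. By Lemma 1, $T(s_0o_j)$ lies strictly below $\tau_0$ on $A_j$ and strictly above it on $A_{j'}$. Hence there is $\kappa\in(0,1/4)$ such that, for $j=1,2$,
$$\max T(s_0o_j)\le(1-4\kappa)\tau_0\ \text{ on }A_j,\qquad\min T(s_0o_j)\ge(1+4\kappa)\tau_0\ \text{ on }A_{j'},\tag{7}$$
outside a set of mass less than $\varepsilon$.

Call a pair $(f,\tau)$ *sharp* for class $j$ if, outside a set of mass less than $\varepsilon$,
$$|f|\le(1-3\kappa)\tau\ \text{ on }A_j,\qquad|f|\ge(1+3\kappa)\tau\ \text{ on }A_{j'}.$$
Call it *adequate* if, outside a set of mass less than $\varepsilon$,
$$|f|\le(1+\kappa)\tau\ \text{ on }A_j,\qquad|f|\ge(1-\kappa)\tau\ \text{ on }A_{j'}.$$
Every sharp pair is adequate.

**Step 1.** Fix $\gamma$. Let $s_n\to s\in(0,\infty)$ and $c_n\to0$, and put $f_n=f_{j,s_n,c_n}$. For each $z\in E$,
$$\mathcal R_{j,s}(f_n)\le\max(1,s/s_n)\big(\mathcal R_{j,s_n}(f_z)+c_n\|z\|_E^2\big)\longrightarrow\mathcal R_{j,s}(f_z).$$
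Apply (P2) to the pointwise minimizer $\min T(s\,o_j)$. It follows that the conditional excess risk of $f_n$ tends to zero in $L^1(P_X)$.

If a convex function on $\mathbb R$ attains its minimum, every minimizing sequence approaches its set of minimizers. Passing to almost everywhere convergent subsequences, we obtain
$$\operatorname{dist}\big(f_n,T(s\,o_j)\big)\to0\quad\text{in probability}.\tag{8}$$

If $(s,\tau)\in\mathcal C$, then $T(s\,o_j)\subset[0,\tau]$ on $A_j$ and $T(s\,o_j)\subset[\tau,\infty)$ on $A_{j'}$. Thus (7), (8) and sequential compactness give two conclusions.

(i) The pair $(f_{j,s_0,c},\tau_0)$ is sharp for all small $c$.

(ii) For each compact arc of $\mathcal C$ and all small $c$, the pairs $(f_{j,s,c},\tau)$ are adequate along the whole arc.

Let $W_j$ be the path component of
$$\{(s,\tau,c)\in\mathcal C\times(0,\infty):(f_{j,s,c},\tau)\text{ is adequate}\}$$
that contains $(s_0,\tau_0,c)$ for all small $c$. By (ii), for every $(s,\tau)\in\mathcal C$ it contains $(s,\tau,c)$ for all small $c$.

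Call $N_{j,s,c}/\tau$ the *slope*. By (P4), the slopes attained on $W_j$ form an interval $I_j$. Choose a sharp pair from (i) that lies in $W_j$, and let $\sigma_j\in I_j$ be its slope.

For this pair, the values of $|f|$ differ by at least $6\kappa\tau_0$ between two sets, each of mass at least $p/2$. Integrating (P1) over their product gives
$$\sigma_j\iint\rho_\gamma\,dP_X\,dP_X\ \ge\ \tfrac32\kappa p^2.\tag{9}$$
So $\sigma_j>0$, and $\sigma_j\to\infty$ as $\gamma\to0$, whichever sharp pairs are chosen.

**Step 2.** *If $P_X(\eta_j=0)>0$, then $I_j$ is unbounded above.*

Take $(s,\tau)\in\mathcal C$ with $\tau<1/4$. By (8), for small $c$ there is a point of $A_j$ where $|f_{j,s,c}|\le1/3$, and a point of $\{\eta_j=0\}$ where $f_{j,s,c}\ge2/3$. Then (P1) gives $N_{j,s,c}\ge1/6$. The slope is at least $1/(6\tau)$, and $\tau$ can be arbitrarily small.

**Step 3.** *If $P_X(\eta_j=1)=0$ and $\gamma$ is small enough, then $I_j$ contains a number below $\min(\sigma_1,\sigma_2)$.*

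We first find $(s_*,\tau_*)\in\mathcal C$ and $\delta>0$, independent of $\gamma$, such that for every bounded measurable $f$,
$$\mathcal R_{j,s_*}(f)\le\ell(1)\mathbb E\eta_j+2\delta\quad\Longrightarrow\quad(f,\tau_*)\text{ is adequate}.\tag{10}$$
Suppose there were none. Then there would be $(s_n,\tau_n)\in\mathcal C$ with $s_n\to\infty$, and inadequate pairs $(f_n,\tau_n)$ with
$$\mathcal R_{j,s_n}(f_n)\le\ell(1)\mathbb E\eta_j+1/n.$$
This forces $\mathbb E[(1-\eta_j)h(f_n)]\to0$. Since $\eta_j<1$ almost everywhere, $(1-f_n)_+\to0$ in probability. By bounded convergence, $\mathbb E[\eta_j(\ell(1)-\ell(f_n))_+]\to0$.

We also have $\mathbb E[\eta_j(\ell(f_n)-\ell(1))]\le1/n$, so $\mathbb E[\eta_j(\ell(f_n)-\ell(1))_+]\to0$. Hence $f_n\to1$ in probability on $A_j$. As $\tau_n\to1$, the pairs are eventually adequate. This contradiction proves (10).

By (P3), $\mathcal R_{j,s_*}(f_{z_\gamma})\le\ell(1)\mathbb E\eta_j+\delta$ for small $\gamma$. Comparison with $z_\gamma$ in (5) shows that $f_{j,s_*,c}$ satisfies the hypothesis of (10) for every $c\le\delta$. Therefore $(s_*,\tau_*,\delta)\in W_j$. By (P1) and (P4), its slope is bounded independently of $\gamma$. Together with (9), this proves the step.

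**Step 4.** Take $\gamma$ small enough for Step 3, for each class to which that step applies. By symmetry, assume $\sigma_1\le\sigma_2$. Consider the set $\{\eta_1=0\}=\{\eta_2=1\}$.

- If it has positive mass, Step 2 gives $\sigma_2\in I_1$.
- If it has mass zero, Step 3 gives $\sigma_1\in I_2$.

In both cases we obtain population solutions $(f_1,\tau_1)$ and $(f_2,\tau_2)$ with a common slope $\sigma>0$, one sharp and the other adequate. For them,
$$D_{\theta,P}=\sigma\tau_1\tau_2\Big(\frac{|f_2|}{\tau_2}-\frac{|f_1|}{\tau_1}\Big).$$
Outside a set of mass less than $2\varepsilon$, the bracket is at least $2\kappa$ on $A_1$ and at most $-2\kappa$ on $A_2$. By (P1) and (P4), $D_{\theta,P}$ is continuous in $(\lambda_1,c_1,\lambda_2,c_2)$ for the supremum norm. These signs therefore persist on an open set of quadruples. ∎

### A.3 Proof of Lemma 2

Fix a class and omit its index. Write $\mathcal R_S$ and $\mathcal R_P$ for the empirical and expected losses. Let $\Sigma=\mathbb E\,\Phi(x)\otimes\Phi(x)$, and let $\Sigma_S$ be its empirical version. We use two standard bounds.

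First, for each $B$ there is $C_B$, depending only on $B$ and the loss, such that with probability at least $1-2e^{-t}$,
$$\Delta_1:=\sup_{\|w\|_H,\,|b|\le B}|\mathcal R_S(w+b)-\mathcal R_P(w+b)|\le C_B(1+\sqrt t)/\sqrt n.$$
This is the Rademacher bound for a kernel ball and a loss that is Lipschitz on bounded sets [2].

Second, $\Delta_2:=\|\Sigma_S-\Sigma\|$ exceeds $t$ with probability at most $2e^{-nt^2/8}$. This is Hoeffding's inequality in the Hilbert space of Hilbert–Schmidt operators [10].

Put $A=\lambda h(0)/c$. Comparison with zero shows that all empirical and population solutions satisfy $\|w\|_H^2+b^2\le A$. For (2), this uses $\|w\|_H^2\le n\|u\|^2$. Expression (4) is Lipschitz on bounded sets, so it suffices to control $w_S-w_P$ and $b_S-b_P$.

For (1), take $B=\sqrt A$. Then (6) gives $c\|z_S-z_P\|_E^2\le2\Delta_1$.

For (2), let $M$ be a Lipschitz constant of the loss on $[-2\sqrt A-1,\,2\sqrt A+1]$, and take $B=\max(\sqrt A,M/(2c))$. The optimality condition for $u$ gives $u_i=g_S(x_i)/n$, where
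$$g_S=-\frac1{2cn}\sum_i\xi_i\Phi(x_i)$$
and the $\xi_i$ are subgradients of the loss. Thus $\|g_S\|_H\le B$.

In the same way, the optimality condition for (5) shows that $z_P$ agrees almost everywhere with $-1/(2c)$ times a subgradient of $\mathcal R_P:H\to\mathbb R$ at $w_P$. Call this function $g_P$. It satisfies $\|g_P\|_H\le B$.

For any $g\in H$, the coefficients $u_i=g(x_i)/n$ give $w=\Sigma_Sg$ and $n\|u\|^2=\langle g,\Sigma_Sg\rangle$. The choice $z=g$ in (5) gives $w_z=\Sigma g$ and $\|z\|_E^2=\langle g,\Sigma g\rangle$.

Now let $\|g\|_H\le B$ and $|b|\le\sqrt{A/n}$; the latter bound holds for $b_S$. The empirical objective at $(g,b)$, without the nonnegative term $cnb^2$, differs from the population objective $F(g)$ by at most
$$\Delta_3=\Delta_1+C'(\Delta_2+n^{-1/2}),$$
with $C'$ independent of $P$ and $n$. Comparing $(g_S,b_S)$ with $(g_P,0)$ gives $F(g_S)\le F(g_P)+2\Delta_3$. By (6),
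$$\|w_S-w_P\|_H\le B\Delta_2+\|g_S-g_P\|_{L^2(P_X)}\le B\Delta_2+\sqrt{2\Delta_3/c}.$$
The two concentration bounds finish the proof. ∎

### A.4 Proof of Theorem 2

Suppose that no constant classifier is optimal, and let $\varepsilon>0$. Choose $\alpha$ with $|2\alpha-1|<\varepsilon$ and $P_X(\eta_1=\alpha)=0$, so close to $1/2$ that both sets in Theorem 1 have positive mass. Thresholding $\eta_1$ at $\alpha$ has risk at most $R_P+\varepsilon$. By Theorem 1, a rich grid contains a parameter $\theta^*$ with
$$P\big(\tilde yD_{\theta^*,P}(x)\le0\big)\le R_P+2\varepsilon.\tag{11}$$
If a constant classifier is optimal, use that candidate in place of $\theta^*$ below.

(a) Condition on the training part. By Hoeffding's inequality, some candidate's validation error differs from its risk by more than $\delta$ with probability at most
$$2(|G_m|+2)e^{-2\lfloor m/2\rfloor\delta^2}.$$
This is summable in $m$. So almost surely the selected risk exceeds the best candidate's risk by $o(1)$.

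By Lemma 2, $D_{\theta^*,S}\to D_{\theta^*,P}$ uniformly, almost surely. By (11), the upper limit of the selected risk is then at most $R_P+2\varepsilon$. Let $\varepsilon\to0$ along a sequence.

(b) Let $S$ be the full sample and $S_1,\dots,S_V$ the training parts for folds of nearly equal size. By Lemma 2, for each $r$ there is $m(r)$, independent of $P$, with the following property. For $m\ge m(r)$, with probability at least $1-m^{-2}$, the functions $D_{\theta,S}$ and $D_{\theta,S_v}$ are uniformly within $1/(2r)$ of $D_{\theta,P}$, for all $v$ and the first $r$ parameters.

Take any $r_m\to\infty$ with $r_m\le m$ and $m(r_m)\le m$ eventually. Almost surely for large $m$, all these parameters satisfy
$$P(\tilde yD_{\theta,S}\le0)\le P(\tilde yD_{\theta,S_v}\le1/r_m)\le P(\tilde yD_{\theta,P}\le2/r_m).$$
The left side bounds the risk after retraining. By Hoeffding's inequality, almost surely the cross-validation scores are uniformly within $o(1)$ of the averages of the middle terms. For $\theta^*$, the right side tends to the left side of (11). The conclusion follows as in (a). ∎

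### A.5 Proof of Theorem 3

Let $P_X$ be uniform on the vertices of an equilateral triangle with unit sides. Identify functions on the vertices with vectors in $\mathbb R^3$. For a small $\varepsilon>0$, put
$$\eta_1=\tfrac12\mathbf1+\varepsilon(-1,1,6)^T,\qquad\zeta=(-3,-1,4)^T.$$
Note that $\zeta\perp\mathbf 1$. All implied constants below depend only on $\gamma_0$.

The Gram matrix of the vertices is $K=(1-e^{-\gamma})I+e^{-\gamma}\mathbf1\mathbf1^T$. A solution has the least penalty among all expansions with the same value vector $v$. Consequently its penalty is $c\,v^TQv$ and its weight norm is $N(v)=\sqrt{v^TMv}$, where
$$Q=(K+\mathbf1\mathbf1^T)^{-1},\quad M=QKQ\qquad\text{for (1)},$$
$$Q=(K\Pi K+\mathbf1\mathbf1^T/n)^{-1},\quad M=QK\Pi K\Pi KQ\qquad\text{for (2)}.$$
Here $\Pi$ is the diagonal matrix of the empirical masses of the vertices.

Almost surely for large $n$, uniformly in $\gamma\ge\gamma_0$, we have $Q=Q_0+O(\varepsilon^2)$ and $M=M_0+O(\varepsilon^2)$. The matrices $Q_0,M_0$ are invariant under permutations, and their eigenvalues are bounded above and away from zero. Write $Q_0\mathbf1=q_0\mathbf1$ and $Q_0\zeta=q_1\zeta$.

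For large $n$, the empirical mass vectors of the two classes are
$$\mu=\bar\mu\mathbf1+\tfrac\varepsilon3\zeta+O(\varepsilon^2),\qquad\nu=\bar\nu\mathbf1-\tfrac\varepsilon3\zeta+O(\varepsilon^2),$$
where $\bar\mu=\frac16+\frac{2\varepsilon}3$ and $\bar\nu=\frac16-\frac{2\varepsilon}3$.

The first hyperplane, with parameters $\lambda,c$, solves
$$Av=\lambda\nu,\qquad A=\operatorname{diag}(\mu+\lambda\nu)+cQ.$$
Put $\beta=(\bar\mu+cq_0)/\bar\nu$ and write $v=\frac{\lambda}{\lambda+\beta}(\mathbf1+e)$. Since $1+\beta$ is of order $1+c$,
$$Ae=\beta\nu-\mu-cQ\mathbf1=-(1+\beta)\tfrac\varepsilon3\big(\zeta+O(\varepsilon)\big).$$

The matrix $A_0=(\bar\mu+\lambda\bar\nu)I+cQ_0$ has all eigenvalues of order $1+\lambda+c$, and $A-A_0=O((1+\lambda+c)\varepsilon)$. For small $\varepsilon$, therefore,
$$e=-r\varepsilon\big(\zeta+O(\varepsilon)\big),\qquad 0<r=\frac{1+\beta}{3(\bar\mu+\lambda\bar\nu+cq_1)}=O(1).$$
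As $\mathbf1^TM_0\zeta=0$, we get $N(\mathbf1+e)=N(\mathbf1)(1+O(r\varepsilon^2))$.

The second hyperplane is treated by exchanging $\mu$ and $\nu$. Hence, for some $r_1,r_2>0$,
$$N(\mathbf1)\,d_1=\mathbf1-r_1\varepsilon(\zeta+O(\varepsilon)),\qquad N(\mathbf1)\,d_2=\mathbf1+r_2\varepsilon(\zeta+O(\varepsilon)).$$

Fix $\varepsilon$ so small that all entries of these error terms are less than 1 in absolute value. At the second vertex $\zeta=-1$, so $d_2<d_1$, although $\eta_1=\frac12+\varepsilon$ there. The excess risk is at least $\Delta=2\varepsilon/3$. Each constant classifier is wrong at the first or the second vertex and obeys the same bound. ∎

### A.6 Proof of Theorem 4

The Bayes labels are 1 at $a$ and 3 at $a'$. Any other prediction at either point costs at least $1/20$. We show that rule (3) cannot produce both Bayes labels. This is clear if $\Phi(a)=\Phi(a')$, so assume otherwise.

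Put $k_0=k(a,a)$ and $k_1=k(a,a')$. The pair $(w,b)$ of least penalty with values $v=(v(a),v(a'))$ depends linearly on $v$. Hence $N(v)=\|w\|_H$ is a seminorm, and it is the same for all classes. Moreover,
$$\|w\|_H^2+b^2=Q(v):=\frac{(v(a)+v(a'))^2}{2(k_0+k_1+2)}+\frac{(v(a)-v(a'))^2}{2(k_0-k_1)}.$$
Let $v_j$ be the value vector of $f_j$. It has three properties.

*First, $v_j\in[0,1]^2$.* Since $k_1\ge-1$, the coefficient of $v(a)v(a')$ in $Q$ is nonpositive. So replacing negative entries by 0 does not increase $Q$. Replacing entries above 1 by 1 then increases neither square in $Q$. Neither operation increases the loss, and the minimizer is unique.

*Second, $v_j\ne0$* once the sample contains two different labels. Indeed, $\ell'(0)=0$ and the right derivative of $h$ at 0 is negative. A small positive constant therefore has a smaller objective than zero.

*Third, almost surely for large $n$,*
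$$v_3(a)\le v_3(a'),\qquad v_2(a)\ge v_2(a').\tag{12}$$
By the law of large numbers, eventually $a$ carries more observations of class 3 than $a'$, and fewer observations of the other classes. On $[0,1]$, $\ell$ increases and $h$ decreases. If $v_3(a)>v_3(a')$, exchanging the two values would lower the loss and preserve $Q$, which is impossible. The argument for class 2 is the same with the points exchanged. The event used here involves only the counts, so it serves for all kernels and parameters.

Suppose now that both Bayes labels are predicted. By the tie convention,
$$d_1(a)\le d_3(a),\qquad d:=d_3(a')<\min\{d_1(a'),d_2(a')\}.$$
Thus $N(v_3)>0$ and $N(v_1)>0$. By (12) and $v_3\ne0$, also $d>0$.

Put $t_j=v_j(a)/v_j(a')\in[0,\infty]$. The last display gives $t_1\le t_3$, and (12) gives $t_3\le1\le t_2$. So $v_3$ lies in the cone generated by $v_1$ and $v_2$:
$$v_3=\beta_1v_1+\beta_2v_2,\qquad\beta_1,\beta_2\ge0,\quad\beta_1+\beta_2>0.$$

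For $j=1,2$ we have $v_j(a')>d\,N(v_j)$. This also holds if $N(v_j)=0$, since $f_j$ is then a positive constant. The triangle inequality now gives
$$v_3(a')>d\big(\beta_1N(v_1)+\beta_2N(v_2)\big)\ge d\,N(v_3)=v_3(a'),$$
a contradiction. ∎

### A.7 Proof of Corollary 1

Fix a pair $\{i,j\}$ of positive total probability. The observations with these labels form an i.i.d. sequence from the conditional distribution. Let $B_m$ be the set where the pairwise classifier chooses the label with strictly smaller conditional probability. By Theorem 2,
$$\int_{B_m}|\eta_i-\eta_j|\,dP_X\to0\quad\text{almost surely}.$$
Since $B_m\subset\{\eta_i\ne\eta_j\}$, it follows that $P_X(B_m)\to0$. For a pair of probability zero, $B_m$ is a null set.

Outside the union of these sets, all strict comparisons are correct. If $r$ classes maximize $\eta_j(x)$, each of them has at least $J-r$ wins, while every other class has at most $J-r-1$. The vote therefore returns a Bayes label. ∎
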